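\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\mR}{\mathbb R}
\newcommand{\e}{{\rm e}}
\newcommand{\ri}{{\rm i}}
\newcommand{\rd}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bG}{{\bf G}}
\newcommand{\sE}{{\mathcal E}}

\title{Incremental input-to-state stability of positive Lur'e systems\\ under power-mean gain bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Piengeon and Guiver obtained incremental stability and dissipation estimates for forced Lur'e systems with a positive linear part, assuming that the incremental gain of the nonlinearity obeys a fixed bound at almost every instant. We prove that the bound need only hold for a power mean in time of sufficiently large finite order $s$, uniformly over time intervals up to a fixed excess. The gain may thus be unbounded, and may exceed the stability limit recurrently. The stability threshold and decay rate are unchanged, and the estimates acquire only a constant factor, which tends to one as $s\to\infty$. The required order $s_*$ has an explicit upper bound, and cannot be lowered when the comparison matrix is irreducible. We characterise $s_*$ algebraically for symmetric irreducible systems. For a cascade of $n$ identical lags at the stability threshold, $s_*=1$ precisely when $n\le3$, and $s_*$ is asymptotic to $n/\pi^2$.
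\end{abstract}

\section{Introduction}

The subject of this paper is the forced four-block Lur'e system
\begin{equation}\label{eq:lure}
\dot x(t)=Ax(t)+B_1f(t,C_1x(t))+B_2w(t),\qquad y_1(t)=C_1x(t),\quad y_2(t)=C_2x(t),
\end{equation}
with state $x$, forcing $w$ and performance output $y_2$. Its linear part is positive: $A$ is Metzler and the matrices $B_i$, $C_i$ are nonnegative. The nonlinearity $f$ may depend on time.

Incremental input-to-state stability (ISS) bounds the distance between two trajectories by the distances between their initial states and their inputs. For Lur'e systems it has been derived, globally or semi-globally, from small-gain, circle and passivity conditions \cite{GGL,G25}, and contraction theory offers related criteria \cite{JDB,SDB}. Positivity simplifies the analysis. Storage functions may be taken linear \cite{HC}, induced gains are static gains \cite{R}, and a version of the Aizerman conjecture holds \cite{DGT}. Building on these facts, Piengeon and Guiver \cite[Theorem 4.1]{PG} proved incremental stability and dissipation estimates for \eqref{eq:lure} under the componentwise bound
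\begin{equation}\label{eq:old}
|f(t,\zeta_1)-f(t,\zeta_2)|\le\Delta|\zeta_1-\zeta_2|\quad\text{for almost all }t,
\end{equation}
where the comparison matrix $M:=A+B_1\Delta C_1$ is Hurwitz. The choice $f(t,\zeta)=\Delta\zeta$ shows that the Hurwitz condition is needed. We ask whether \eqref{eq:old} is needed at almost every instant, or only on average.

Known results do not settle this. Lyapunov functions with indefinite derivative \cite{Z} and time-varying linear storage functions \cite{Br} accommodate time-varying gains, but a suitable function has to be found. Integrating a logarithmic norm bounds the growth rate from above \cite{BLSS,Mi}, in general conservatively. For periodic positive linear systems, Clairambault, Gaubert and Perthame \cite{CGP} showed that the Floquet exponent is \emph{at least} the Perron eigenvalue of an averaged system, in which the off-diagonal entries are replaced by their geometric means. Stability requires an inequality in the other direction, and arithmetic means do not provide one in general.

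Our main result, Theorem \ref{thm:main}, shows that power means do. There is a finite exponent $s_*$, determined by the linear data, such that both estimates of \cite[Theorem 4.1]{PG} persist when the gain is bounded by $\Delta$ only in $s$-th power mean, for some $s\ge s_*$ (in the sense of \eqref{eq:mean} below). The weights and decay rate are the same. The right-hand sides are multiplied by a constant $1+O(1/s)$, so the earlier theorem is the limiting case $s\to\infty$. The exponent stays bounded as $\Delta$ is scaled up to the stability limit, and we obtain an Aizerman criterion in the mean with the classical threshold (Corollary \ref{cor:aizerman}). If $M$ is irreducible, then both results fail for $1\le s<s_*$. We also evaluate $s_*$ for symmetric irreducible systems and, asymptotically, for cascades of identical lags.

Two of our tools are borrowed. The symmetrisation and spectral-gap estimate in Lemma \ref{lem:finite} follow the method used for concentration bounds for Markov chains \cite{Le,BGGG}. The interpolation step in Proposition \ref{prop:comparison} is a form of Kingman's log-convexity \cite{K}; see \cite{CGL} for a periodic version.

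Section \ref{sec:prelim} develops the linear theory and Section \ref{sec:lure} lists our hypotheses. The stability results are in Section \ref{sec:incremental}, and the exponent $s_*$ is studied in Section \ref{sec:exponent}. An example and a summary follow. One longer proof is placed in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Inequalities and absolute values of vectors and matrices are taken componentwise, and $|z|_p:=p^\top|z|$ for $p\ge0$. We write $\rho(X)$ for the spectral radius of $X$, $\lambda(X)$ for the largest real part of its eigenvalues, and $\|\cdot\|_2$ for the Euclidean norm and its induced norm. The mean of a periodic function $g$ is $\langle g\rangle$. For $d\ge0$ and $s\ge1$ put
\[ L_s(d):=(d^s-1)/s. \]
This is continuous and nondecreasing in $s$, and $L_1(d)=d-1$.

We use the following standard facts about a Metzler matrix $X$, that is, one with nonnegative off-diagonal entries. Matrices of size one count as irreducible.
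\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} If $X+aI\ge0$, then $0\le\e^{Xt}\le\e^{ah}\e^{X(t+h)}$ for $t,h\ge0$. If $X\le Y$, then $\lambda(X)\le\lambda(Y)$, strictly if $Y$ is irreducible and $X\ne Y$.
\item\label{F2} If $X$ is irreducible, then $\e^{Xt}$ has positive entries for $t>0$, and $\lambda(X)$ is a simple eigenvalue, the only one with a strictly positive eigenvector. It has strictly positive left and right eigenvectors $\hat v$, $v$ with $\hat v^\top v=1$, and $\e^{-\lambda(X)t}\e^{Xt}\to v\hat v^\top$ exponentially.
\end{enumerate}

\subsection{Positive linear systems with time-varying gains}\label{sec:linear}

Fix a Metzler matrix $A\in\mR^{n\times n}$ and nonnegative $N_1,\dots,N_J\in\mR^{n\times n}$, and set
\[ M(d):=A+\sum_{j}d_jN_j\quad(d\in\mR^J_+),\qquad M:=A+\sum_jN_j. \]
A \emph{gain} is a locally integrable function $\delta:\mR_+\to\mR_+^J$. Let $\Phi_\delta$ be the transition matrix of $\dot x=M(\delta(t))x$. If $\delta$ is $T$-periodic, then its Floquet exponent is $\Lambda(\delta):=T^{-1}\log\rho(\Phi_\delta(T,0))$. Iterated variation of parameters gives
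\begin{equation}\label{eq:series}
\Phi_\delta(t_1,t_0)=\sum_{\ell\ge0}\ \sum_{j_1,\dots,j_\ell}\ \int\limits_{t_0<\theta_1<\dots<\theta_\ell<t_1}
\Big(\prod_{i=1}^\ell\delta_{j_i}(\theta_i)\Big)\e^{A(t_1-\theta_\ell)}N_{j_\ell}\cdots\e^{A(\theta_2-\theta_1)}N_{j_1}\e^{A(\theta_1-t_0)}\rd\theta,
\end{equation}
where the term $\ell=0$ is $\e^{A(t_1-t_0)}$. All factors are nonnegative, so $\Phi_\delta$ is nonnegative and nondecreasing in $\delta$.

When $M$ is irreducible we write $\lambda:=\lambda(M)$, take $\hat v$, $v$ from \ref{F2}, and put $\kappa_j:=\hat v^\top N_jv$. Thus $\kappa_j>0$ unless $N_j=0$. The first lemma turns a test on periodic gains into an estimate for all gains.

\begin{lemma}\label{lem:equiv}
Let $M$ be irreducible and $s\ge1$. The following are equivalent.
\begin{enumerate}[label={\rm(\roman*)}]
\item $\Lambda(\delta)\le\lambda$ for every bounded periodic gain with $\langle\delta_j^s\rangle=1$ for all $j$.
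\item For every gain $\delta$ and all $t_1\ge t_0\ge0$,
\begin{equation}\label{eq:key}
\hat v^\top\Phi_\delta(t_1,t_0)v\le\exp\Big(\lambda(t_1-t_0)+\sum_j\kappa_j\int_{t_0}^{t_1}L_s(\delta_j(t))\rd t\Big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Since $X\mapsto\hat v^\top|X|v$ is a norm, (i) follows from \eqref{eq:key} over a growing number of periods.

Assume (i). By translation and by monotone convergence in \eqref{eq:series}, it suffices to treat a bounded $\delta$ on an interval $[0,T]$. Let $E_j:=\int_0^TL_s(\delta_j)\rd t$. For large $T'$, continue $\delta$ on $(T,T+T')$ by the constants
\[ d_j:=(1-sE_j/T')^{1/s}=1-E_j/T'+O(T'^{-2}), \]
and then periodically. The resulting gain has $\langle\delta_j^s\rangle=1$, so
\begin{equation}\label{eq:pad}
\rho\big(\e^{(M(d)-\lambda I)T'}\Phi_\delta(T,0)\big)\le\e^{\lambda T}.
\end{equation}
The eigenvalue $\lambda$ is simple, and the other eigenvalues of $M$ have smaller real part. Hence $\lambda(M(d))=\lambda-\sum_j\kappa_jE_j/T'+O(T'^{-2})$, and the associated spectral projection tends to $v\hat v^\top$. On the complementary spectral subspace, $\e^{(M(d)-\lambda I)t}$ decays exponentially, uniformly in large $T'$. Therefore
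\[ \e^{(M(d)-\lambda I)T'}\to\e^{-\sum_j\kappa_jE_j}\,v\hat v^\top\quad\text{as }T'\to\infty. \]
As $\rho(v\hat v^\top\Phi_\delta(T,0))=\hat v^\top\Phi_\delta(T,0)v$, the limit of \eqref{eq:pad} is \eqref{eq:key}.
\end{proof}

Call $s\ge1$ \emph{admissible} if these statements hold. For $n=1$, the exponent $s=1$ is admissible, with equality in \eqref{eq:key}. For $n\ge2$, let $D:=\operatorname{diag}(\sqrt{\hat v_i/v_i})$, and let $S$ and $S_j$ be the symmetric parts of $DMD^{-1}$ and $DN_jD^{-1}$. The strictly positive unit vector $u:=Dv=D^{-1}\hat v$ satisfies $Su=\lambda u$ and $u^\top S_ju=\kappa_j$. Since $S$ is Metzler and irreducible, $\lambda$ is its largest eigenvalue, and exceeds the next by some $\gamma>0$.

\begin{lemma}\label{lem:finite}
Let $M$ be irreducible and $n\ge2$. Then $s$ is admissible whenever
\begin{equation}\label{eq:explicit}
s\ge\max\Big\{2,\ \frac4\gamma\sum_{j:\,N_j\neq0}\frac{\|S_j\|_2^2}{\kappa_j}\Big\}.
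\end{equation}
\end{lemma}

\begin{proof}
Let $E$ be symmetric, and let $x$ be a unit vector at angle $\alpha$ to $u$. Then $x^\top Sx\le\lambda-\gamma\sin^2\alpha$. The nonzero eigenvalues of $xx^\top-uu^\top$ are $\pm\sin\alpha$, so $x^\top Ex\le u^\top Eu+2\|E\|_2|\sin\alpha|$. Maximising over $\alpha$ gives
\[ \lambda(S+E)\le\lambda+u^\top Eu+\|E\|_2^2/\gamma. \]
Given $d\in\mR_+^J$, put $\eps_j:=\max\{d_j-1,-2/s\}$ and $E:=\sum_j\eps_jS_j$. The Cauchy--Schwarz inequality and \eqref{eq:explicit} give $\|E\|_2^2/\gamma\le(s/4)\sum_j\kappa_j\eps_j^2$. Bernoulli's inequality gives $0\le1+s\eps_j/2\le d_j^{s/2}$, whence
\[ \eps_j+s\eps_j^2/4=\big((1+s\eps_j/2)^2-1\big)/s\le L_s(d_j). \]
Using $S_j\ge0$ and \ref{F1}, we conclude that
\begin{equation}\label{eq:lognorm}
\lambda\Big(S+\sum_j(d_j-1)S_j\Big)\le\lambda(S+E)\le\lambda+\sum_j\kappa_jL_s(d_j).
\end{equation}
The matrix on the left is the symmetric part of $DM(d)D^{-1}$. So the derivative of $\log\|D\Phi_\delta(t,t_0)v\|_2$ is at most $\lambda+\sum_j\kappa_jL_s(\delta_j(t))$. Now \eqref{eq:key} follows from $\|Dv\|_2=1$ and $\hat v^\top\Phi_\delta v=u^\top D\Phi_\delta v\le\|D\Phi_\delta v\|_2$.
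\end{proof}

For bounded gains, the right-hand side of \eqref{eq:key} is continuous and nondecreasing in $s$. The admissible exponents therefore form an interval $[s_*,\infty)$, with $s_*<\infty$.

If $M$ is reducible, permute coordinates to make it block lower triangular with irreducible diagonal blocks. Then $A$ and the $N_j$ are block lower triangular too. We define $s_*$ as the largest of the exponents belonging to the diagonal blocks.

\subsection{A comparison inequality}

We shall consider gains which satisfy, for some $s\geq1$ and $\tau\ge0$,
\begin{equation}\label{eq:mean}
\int_{t_0}^{t_1}\delta_j(t)^s\rd t\le t_1-t_0+\tau\qquad\forall\:t_1\ge t_0\ge0,\quad j=1,\dots,J.
\end{equation}
This holds, for instance, if $\tau>0$ and each $\delta_j^s$ has mean at most one over every interval of length $\tau$.

\begin{proposition}\label{prop:comparison}
There is $c>0$, depending only on $A,N_1,\dots,N_J$, with the following property. If $s\ge s_*$ and $\delta$ satisfies \eqref{eq:mean}, then
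\[ \Phi_\delta(t_1,t_0)\le K\,\e^{M(t_1-t_0)}Q\qquad\forall\:t_1\ge t_0\ge0, \]
where $K:=\e^{c(1+\tau)/s}$ and $Q:=(1-s_*/s)I+(s_*/s)\e^M$.
\end{proposition}

Here $M$ need be neither irreducible nor Hurwitz.

\begin{proof}
{\sc Step 1: the case $s=s_*$.} We show that for each $\eta\in(0,1]$ there is $c_\eta>0$ such that
\begin{equation}\label{eq:step1}
\Phi_\delta(t_1,t_0)\le\e^{c_\eta(1+\tau)}\e^{M(t_1-t_0+\eta)}.
\end{equation}
We use only that $s$ is admissible for each diagonal block, and argue by induction on the number of blocks.

For one block, \eqref{eq:key} and \eqref{eq:mean} bound every entry of $\Phi_\delta(t_1,t_0)$ by a constant times $\exp(\lambda(t_1-t_0)+\tau\sum_j\kappa_j)$. By \ref{F2}, $\e^{M\eta}\ge c'v\hat v^\top$ for some $c'>0$, and so $\e^{M(t+\eta)}\ge c'\e^{\lambda t}v\hat v^\top$ for $t\ge0$. This proves \eqref{eq:step1}.

For several blocks, write $M=\left(\begin{smallmatrix}M_{11}&0\\M_{21}&M_{22}\end{smallmatrix}\right)$ and partition $\Phi_\delta$ likewise. The induction hypothesis covers $\Phi_{11}$ and $\Phi_{22}$. With $g:=1+\sum_j\delta_j$ we have
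\begin{equation}\label{eq:offdiag}
\Phi_{21}(t_1,t_0)\le\int_{t_0}^{t_1}g(\theta)\,\Phi_{22}(t_1,\theta)M_{21}\Phi_{11}(\theta,t_0)\rd\theta.
\end{equation}
Since $\delta_j\le1+L_s(\delta_j)$, the integral of $g$ over an interval of length at most one is at most $(1+J)(1+\tau)$. Put $h:=\eta/4$ and
\[ F(\theta'):=\e^{M_{22}(t_1+2h-\theta')}M_{21}\e^{M_{11}(\theta'-t_0+2h)}\ge0,\qquad t_0-2h\le\theta'\le t_1+2h. \]
The integral of $F$ over this range is the $(2,1)$ block of $\e^{M(t_1-t_0+\eta)}$. Choose $a$ with $M+aI\ge0$. The induction hypothesis, with $h$ in place of $\eta$, and \ref{F1} give a constant $c''$ such that
\[ \Phi_{22}(t_1,\theta)M_{21}\Phi_{11}(\theta,t_0)\le\e^{c''(1+\tau)}\e^{2ah}F(\theta')\qquad\text{whenever }|\theta'-\theta|\le h. \]
Average over $\theta'$, substitute in \eqref{eq:offdiag}, and exchange the integrals. The result is
\[ \Phi_{21}(t_1,t_0)\le\e^{c''(1+\tau)+2ah}\,\frac{(1+J)(1+\tau)}{2h}\int_{t_0-2h}^{t_1+2h}F(\theta')\rd\theta', \]
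which completes the induction.

{\sc Step 2: interpolation.} Let $\vartheta:=s_*/s<1$. The gain $\tilde\delta_j:=\delta_j^{1/\vartheta}$ satisfies \eqref{eq:mean} with exponent $s_*$. Each entry of \eqref{eq:series} is the integral of $\prod_i\delta_{j_i}(\theta_i)$ against a positive measure. With powers and products taken entrywise, and $t:=t_1-t_0$, H\"older's inequality and \eqref{eq:step1} yield
\[ \Phi_\delta(t_1,t_0)\le\big(\Phi_{\tilde\delta}(t_1,t_0)\big)^{\vartheta}\big(\e^{Mt}\big)^{1-\vartheta}\le\e^{\vartheta c_1(1+\tau)}\big(\e^{M(t+1)}\big)^\vartheta\big(\e^{Mt}\big)^{1-\vartheta}. \]
The arithmetic--geometric mean inequality gives the claim with $c:=s_*c_1$.
\end{proof}

\section{Lur'e systems}\label{sec:lure}

We return to \eqref{eq:lure}, where $A\in\mR^{n\times n}$, $f:\mR_+\times\mR^{p_1}\to\mR^{m_1}$ and $w$ is locally integrable. Fix $\Delta_1,\dots,\Delta_J\in\mR_+^{m_1\times p_1}$ and put $\Delta:=\sum_j\Delta_j$. Our assumptions are as follows.
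\begin{description}
\item[(A1)] $A$ is Metzler and $B_1,B_2,C_1,C_2\ge0$.
\item[(A2)$_s$] Each function $f(\cdot,\zeta)$ is locally integrable, and there is a gain $\delta$ satisfying \eqref{eq:mean} such that, for almost all $t\ge0$,
\begin{equation}\label{eq:new}
|f(t,\zeta_1)-f(t,\zeta_2)|\le\sum_j\delta_j(t)\Delta_j|\zeta_1-\zeta_2|\qquad\forall\:\zeta_1,\zeta_2\in\mR^{p_1}.
\end{equation}
\end{description}
Taking $J=1$ modulates the whole of $\Delta$ by one function, whereas taking one $\Delta_j$ for each entry of $\Delta$ lets the entries vary independently. The bound \eqref{eq:old} is the case $\delta_j\equiv1$, for which \eqref{eq:mean} holds with $\tau=0$ and every $s$. By Carath\'eodory's theorem, each initial state and forcing determine a unique trajectory $(w,x,y)$ on $\mR_+$.

We apply Section \ref{sec:prelim} with $N_j:=B_1\Delta_jC_1$, so that $M=A+B_1\Delta C_1$. The numbers $s_*$ and $c$ depend only on $A$, $B_1$, $C_1$ and the $\Delta_j$. The two hypotheses on the linear data are those of \cite{PG}.
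\begin{description}
\item[(H1)] $p^\top M\le-\xi p^\top$ for some $\xi>0$ and strictly positive $p$.
\item[(H2)] For some $\xi>0$, strictly positive $p$ and nonnegative vectors $q,r,k,l$,
\[ p^\top M+\xi p^\top+q^\top C_2+l^\top=0,\qquad p^\top B_2-r^\top+k^\top=0. \]
\end{description}
Let $\bG_{11}(z):=C_1(zI-A)^{-1}B_1$. By \cite[Lemma 3.1]{PG}, (H1) holds exactly when $M$ is Hurwitz, and exactly when $A$ is Hurwitz and $\rho(\bG_{11}(0)\Delta)<1$.

\section{Incremental stability}\label{sec:incremental}

For two trajectories $(w_a,x_a,y_a)$ and $(w_b,x_b,y_b)$ of \eqref{eq:lure}, write
\[ \tilde w:=w_a-w_b,\qquad\tilde x:=x_a-x_b,\qquad\tilde y:=C_2\tilde x. \]
We can now state the main result.

\begin{theorem}\label{thm:main}
Assume {\rm(A1)} and {\rm(A2)$_s$} with $s\ge s_*$, and let $K=\e^{c(1+\tau)/s}$. For any two trajectories of \eqref{eq:lure} and all $t_1\ge t_0\ge0$, hypothesis {\rm(H1)} implies
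\begin{equation}\label{eq:main1}
\e^{\xi t_1}|\tilde x(t_1)|_p\le K\Big(\e^{\xi t_0}|\tilde x(t_0)|_p+\int_{t_0}^{t_1}\e^{\xi t}|\tilde w(t)|_{B_2^\top p}\rd t\Big),
\end{equation}
and hypothesis {\rm(H2)} implies
\begin{multline}\label{eq:main2}
\int_{t_0}^{t_1}\e^{\xi t}\big(|\tilde y(t)|_q+|\tilde w(t)|_k+|\tilde x(t)|_l\big)\rd t+\e^{\xi t_1}|\tilde x(t_1)|_p\\
\le K\Big(\e^{\xi t_0}|\tilde x(t_0)|_p+\int_{t_0}^{t_1}\e^{\xi t}|\tilde w(t)|_r\rd t\Big).
\end{multline}
Conversely, assume {\rm(A1)}, let $M$ be irreducible and Hurwitz, and let $1\le s<s_*$. Then there are data satisfying {\rm(H1)} and {\rm(H2)}, and a time-periodic linear $f$ satisfying {\rm(A2)$_s$}, for which neither estimate holds with any constant $K$.
\end{theorem}

Under \eqref{eq:old} we may let $s\to\infty$. This gives \eqref{eq:main1} and \eqref{eq:main2} with $K=1$, which is \cite[Theorem 4.1]{PG}.

Neither $s_*$ nor $c$ depends on $\xi$ or on the weights, and neither blows up as the stability margin vanishes. Indeed, multiply the $\Delta_j$ by a factor ranging over a compact subset of $(0,\infty)$. The block structure of $M$ does not change, and the bound \eqref{eq:explicit} and the constants in Step 1 above remain bounded, whether or not $M$ stays Hurwitz.

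\begin{proof}[Proof of Theorem \ref{thm:main}]
Variation of parameters, (A1) and \eqref{eq:new} give
\[ |\tilde x(t)|\le\e^{A(t-t_0)}|\tilde x(t_0)|+\int_{t_0}^t\e^{A(t-\theta)}\Big(\sum_j\delta_j(\theta)N_j|\tilde x(\theta)|+B_2|\tilde w(\theta)|\Big)\rd\theta. \]
The corresponding integral equation has the solution
\[ Z(t):=\Phi_\delta(t,t_0)|\tilde x(t_0)|+\int_{t_0}^t\Phi_\delta(t,\theta)B_2|\tilde w(\theta)|\rd\theta. \]
The kernel is nonnegative, so Gronwall's lemma applied to the positive part of $|\tilde x|-Z$ shows that $|\tilde x|\le Z$. By Proposition \ref{prop:comparison},
\begin{equation}\label{eq:domination}
|\tilde x|\le KX,\qquad\text{where}\quad\dot X=MX+QB_2|\tilde w|,\quad X(t_0)=Q|\tilde x(t_0)|.
\end{equation}
Note that $X\ge0$. Either hypothesis gives $p^\top M\le0$, so $p^\top\e^{Mt}$ is nonincreasing in $t$, and $p^\top Q\le p^\top$. Consequently $p^\top X(t_0)\le|\tilde x(t_0)|_p$ and
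\[ \frac{\rm d}{{\rm d}t}\big(\e^{\xi t}p^\top X\big)\le\e^{\xi t}\big(p^\top(M+\xi I)X+p^\top B_2|\tilde w|\big). \]
Under (H1) the first term on the right is nonpositive, and integration gives \eqref{eq:main1}. Under (H2), integration gives
\[ \int_{t_0}^{t_1}\e^{\xi t}\big(q^\top C_2X+|\tilde w|_k+l^\top X\big)\rd t+\e^{\xi t_1}p^\top X(t_1)\le\e^{\xi t_0}|\tilde x(t_0)|_p+\int_{t_0}^{t_1}\e^{\xi t}|\tilde w|_r\rd t. \]
Multiplying by $K\ge1$, and using \eqref{eq:domination} and $|\tilde y|\le C_2|\tilde x|$, we obtain \eqref{eq:main2}.

For the converse, (H1) and (H2) hold with $\xi=-\lambda$, $p=\hat v$, $r=B_2^\top\hat v$ and $q,k,l$ zero. As $s$ is not admissible, there is a bounded periodic gain with $\langle\delta_j^s\rangle=1$ and $\Lambda(\delta)>-\xi$. The function $f(t,\zeta):=\sum_j\delta_j(t)\Delta_j\zeta$ satisfies (A2)$_s$ with $\tau$ equal to the period. With zero forcing, either estimate would imply $\Lambda(\delta)\le-\xi$.
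\end{proof}

The first corollary records exponential incremental ISS, and extends the input-output estimate from $L^1$ to every $L^\nu$.

\begin{corollary}\label{cor:gains}
Assume {\rm(A1)}, {\rm(H1)} and {\rm(A2)$_s$} with $s\ge s_*$. Then
\[ |\tilde x(t_1)|_p\le K\e^{-\xi(t_1-t_0)}|\tilde x(t_0)|_p+\frac K\xi\operatorname*{ess\,sup}_{t_0\le t\le t_1}|\tilde w(t)|_{B_2^\top p}. \]
If $\tilde x(0)=0$ and $H:=C_2(-M)^{-1}B_2$, then the components of $\tilde y$ satisfy
\[ \|\tilde y_i\|_{L^\nu(\mR_+)}\le K\sum_\ell H_{i\ell}\|\tilde w_\ell\|_{L^\nu(\mR_+)},\qquad1\le\nu\le\infty. \]
\end{corollary}

\begin{proof}
The first bound follows from \eqref{eq:main1}. The second follows from \eqref{eq:domination} and Young's convolution inequality, since $\int_0^\infty\e^{Mt}Q\rd t\le\int_0^\infty\e^{Mt}\rd t=(-M)^{-1}$.
\end{proof}

Next we place $\Delta$ at the stability limit. A single exponent then serves for all mean gains that are a fixed fraction of $\Delta$, however close that fraction is to one.

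\begin{corollary}\label{cor:aizerman}
Assume {\rm(A1)}, that $A$ is Hurwitz, and that $\rho(\bG_{11}(0)\Delta)=1$. Let {\rm(A2)$_s$} hold with a gain satisfying, for some $\mu\in(0,1)$,
\begin{equation}\label{eq:strict}
\int_{t_0}^{t_1}\delta_j(t)^s\rd t\le\mu(t_1-t_0)+\tau\qquad\forall\:t_1\ge t_0\ge0,\quad j=1,\dots,J.
\end{equation}
If $s\ge s_*$, then there are $\Gamma,\alpha>0$ such that any two trajectories satisfy
\[ \|\tilde x(t_1)\|_2\le\Gamma\Big(\e^{-\alpha(t_1-t_0)}\|\tilde x(t_0)\|_2+\int_{t_0}^{t_1}\e^{-\alpha(t_1-t)}\|\tilde w(t)\|_2\rd t\Big)\qquad\forall\:t_1\ge t_0\ge0. \]
If instead $1\le s<s_*$ and $M$ is irreducible, then, for some $\mu<1$ and $\tau$, a time-periodic linear $f$ meets these conditions and produces an exponentially growing unforced solution.
\end{corollary}

\begin{proof}
For $\theta>0$, the matrix $A+\theta B_1\Delta C_1$ is Hurwitz exactly when $\theta<1$. Hence $\lambda(M)=0$. Consider a diagonal block of $M$, with its own $\lambda\le0$ and $\kappa_j$. By \eqref{eq:key} and \eqref{eq:strict}, the corresponding block of $\Phi_\delta(t_1,t_0)$ is bounded by a constant times
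\[ \exp\Big(\Big(\lambda-\frac{1-\mu}s\sum_j\kappa_j\Big)(t_1-t_0)\Big). \]
If $\lambda=0$, then this block of $M$ differs from that of the Hurwitz matrix $A$, so some $\kappa_j$ is positive. Thus every diagonal block decays exponentially, uniformly in $t_0$. By \eqref{eq:offdiag}, the bound on the integrals of $g$, and induction, so does $\Phi_\delta$. The estimate now follows from $|\tilde x|\le Z$.

If $s<s_*$, take a bounded periodic gain with $\langle\delta_j^s\rangle=1$ and $\Lambda(\delta)>0$. By continuity $\Lambda(\mu^{1/s}\delta)>0$ for some $\mu<1$, and we set $f(t,\zeta):=\mu^{1/s}\sum_j\delta_j(t)\Delta_j\zeta$.
\end{proof}

\begin{remark}
(i) The value $\mu=1$ cannot be allowed in Corollary \ref{cor:aizerman}, as $f(t,\zeta)=\Delta\zeta$ shows.

(ii) If $f$ does not depend on $t$, then averaging \eqref{eq:new} in time returns \eqref{eq:old}. However, apart from existence of trajectories, the proofs use \eqref{eq:new} only at $\zeta_1=C_1x_a(t)$ and $\zeta_2=C_1x_b(t)$. So the estimates also hold for a time-independent Lipschitz $f$ which violates \eqref{eq:old}, along any pair of trajectories on which \eqref{eq:new} holds with a gain obeying the relevant mean bound.
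\end{remark}

\section{The optimal exponent}\label{sec:exponent}

Lemma \ref{lem:finite} bounds $s_*$ from above. Constant gains and small sinusoidal gains bound it from below.

\begin{proposition}\label{prop:lower}
Assume {\rm(A1)} and that $M$ is irreducible.
\begin{enumerate}[label={\rm(\roman*)}]
\item Every admissible $s$ satisfies
\begin{equation}\label{eq:frozen}
\lambda(M(d))\le\lambda+\sum_j\kappa_jL_s(d_j)\qquad\forall\:d\in\mR^J_+.
\end{equation}
If $A$ and the $N_j$ are symmetric, then $s_*$ is the least $s\ge1$ for which \eqref{eq:frozen} holds.
\item If $J=m_1=p_1=1$, $N_1\ne0$ and $G:=\Delta\bG_{11}$, then
\begin{equation}\label{eq:frequency}
s_*\ge\sup_{\omega>0}\ \operatorname{Re}\frac{1+G(\lambda+\ri\omega)}{1-G(\lambda+\ri\omega)}.
\end{equation}
\end{enumerate}
\end{proposition}

Sufficiency in (i) rests on the classical bound by the symmetric part; see \cite[Section II.4]{Mi}. Small-amplitude expansions like that behind (ii) are familiar from seasonal epidemic models \cite{Ba}.

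\begin{proof}
(i) Take $\delta\equiv d$ in \eqref{eq:key} and let $t_1\to\infty$. In the symmetric case we may take $\hat v=v$ and $D=I$. Then \eqref{eq:frozen} is the outer inequality in \eqref{eq:lognorm}, which was shown to imply \eqref{eq:key}.

(ii) By \ref{F1} and \ref{F2}, $\lambda+\ri\omega$ is an eigenvalue of neither $A$ nor $M$, so the quotient is defined. Put $\kappa:=\kappa_1$ and
\[ R(t):=\hat v^\top N_1\e^{(M-\lambda I)t}N_1v-\kappa^2=\kappa\Delta C_1\e^{(M-\lambda I)t}B_1-\kappa^2. \]
This function decays exponentially, and its Laplace transform is $\kappa G(\lambda+z)/(1-G(\lambda+z))-\kappa^2/z$.

Let $s$ be admissible. Apply \eqref{eq:key} to $\delta(t)=1+\eps\cos\omega t$ on $[0,T]$, where $T$ is a multiple of $2\pi/\omega$, and expand in $\eps$. The first-order terms vanish. The second-order terms give
\[ \int_0^T\!\!\int_0^tR(t-\theta)\cos(\omega t)\cos(\omega\theta)\rd\theta\rd t\le\frac{\kappa(s-1)T}4, \]
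since the constant $\kappa^2$ subtracted in $R$ contributes $\frac12\kappa^2(\int_0^T\cos\omega t\rd t)^2=0$. Dividing by $T/2$ and letting $T\to\infty$, we obtain
\[ \kappa\operatorname{Re}\frac{G(\lambda+\ri\omega)}{1-G(\lambda+\ri\omega)}=\int_0^\infty R(t)\cos\omega t\rd t\le\frac{\kappa(s-1)}2, \]
which rearranges to \eqref{eq:frequency}.
\end{proof}

A standard positive system that is far from symmetric is the cascade of $n$ identical lags,
\begin{equation}\label{eq:cascade}
\dot x_1=-x_1+f(t,x_n)+w,\qquad\dot x_i=-x_i+x_{i-1}\quad(2\le i\le n).
\end{equation}
Here $\bG_{11}(z)=(1+z)^{-n}$. We take $J=1$ and the threshold value $\Delta=1$. Then $M=P-I$, where $P$ is the cyclic shift, so $M$ is irreducible and $\lambda=0$. For this family the bound \eqref{eq:frequency} is asymptotically exact.

\begin{theorem}\label{thm:cascade}
The exponent $s_*(n)$ of \eqref{eq:cascade}, with $J=1$ and $\Delta=1$, equals one for $n\le3$ and exceeds one for $n\ge4$. Moreover,
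\[ \lim_{n\to\infty}\frac{s_*(n)}n=\frac1{\pi^2}. \]
\end{theorem}

The case $n=2$ corresponds to a known averaged threshold condition for the SEIR epidemic model \cite{MM}.

\begin{proof}
Let $n\le3$, and let $\delta$ be bounded and $T$-periodic with $\langle\delta\rangle=1$. The system $\dot x=M(\delta)x$ has a nonzero solution $x\ge0$ with $x(t+T)=\e^{\Lambda(\delta)T}x(t)$. Since $x(t)\ge\e^{At}x(0)$, its last component is positive. The function $Y:=\e^tx_n$ satisfies $Y^{(n)}=\delta Y$, and $g:=\dot Y/Y$ is nonnegative and periodic, with mean $1+\Lambda(\delta)$. For $n=1,2,3$ respectively,
\[ \delta=g,\qquad\delta=\dot g+g^2,\qquad\delta=\ddot g+3g\dot g+g^3. \]
Hence $1=\langle g^n\rangle\ge(1+\Lambda(\delta))^n$. So $\Lambda(\delta)\le0$, and $s_*(n)=1$.

For $n=4$, the number $(1+\ri\omega)^4-1$ has positive real part when $\omega^2>6$, so \eqref{eq:frequency} gives $s_*(4)>1$. For $n\ge5$, the choice $\omega=\tan(2\pi/n)$ gives
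\[ s_*(n)\ge\frac{1+\cos^n(2\pi/n)}{1-\cos^n(2\pi/n)}. \]
The right-hand side exceeds one and is asymptotic to $n/\pi^2$. The matching upper bound is proved in the Appendix.
\end{proof}

\section{An example}

\begin{example}
Take two compartments which exchange mass at rate $a>0$:
\[ A=\begin{pmatrix}-1-a&a\\a&-a\end{pmatrix},\qquad B_1=C_1^\top=\begin{pmatrix}1\\0\end{pmatrix},\qquad J=1,\quad\Delta=1. \]
Then $\bG_{11}(0)=1$, $\lambda=0$ and $\kappa_1=1/2$. With $d=1+\eps$, condition \eqref{eq:frozen} reads
\[ \eps+\sqrt{4a^2+\eps^2}-2a\le L_s(1+\eps)\qquad\forall\:\eps\ge-1. \]
Comparing terms of order $\eps^2$ gives $s_*\ge1+1/(2a)$. So $s_*$ cannot be bounded in terms of the state dimension alone.

Now let $a=1/2$. The condition holds with $s=2$, because $\sqrt{1+\eps^2}\le1+\eps^2/2$. Thus $s_*=2$: the root mean square of the gain gives a valid criterion with threshold one, and no power mean of order $1\le s<2$ does. For instance, let
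\[ f(t,\zeta)=\delta(t)\tanh\zeta,\qquad\delta(t)=0.98+0.25\sin\omega t. \]
Since $\langle\delta^2\rangle=0.99165$, Corollary \ref{cor:aizerman} gives exponential incremental ISS for every $\omega>0$. The peak gain is $1.23$, so \cite[Theorem 4.1]{PG} does not apply.

Nor would it help to keep a fixed weighted one-norm and average its growth rate. For $p=(1,1+2\eta)^\top$ with $\eta>-1/2$, that rate is $\max\{\delta(t)-1+\eta,\,-\eta/(1+2\eta)\}$. Its mean is nonnegative if $\eta\le0$ or $\eta\ge0.02$, and is at least $1/(4\pi)-0.04>0$ otherwise.
\end{example}

\section{Summary}

For Lur'e systems with a positive linear part, the pointwise gain bound of \cite{PG} can be replaced by the power-mean bound \eqref{eq:mean} of any order $s\ge s_*$. The threshold and decay rate are preserved, at the cost of the factor $\e^{c(1+\tau)/s}$. When $M$ is irreducible, this range of $s$ is exact. We have bounded $s_*$ explicitly in general, characterised it for symmetric irreducible systems, and found its asymptotic value for cascades of identical lags. We do not have a closed formula for $s_*$ in general, and we do not claim that the constant $c$ is optimal.

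\appendix
\section{Appendix}

We use the sharp logarithmic Sobolev inequality on the circle \cite{W}: if $h$ is Lipschitz and $1$-periodic, and $m:=\int_0^1h^2>0$, then
\begin{equation}\label{eq:lsi}
\int_0^1h^2\log(h^2/m)\le\frac1{2\pi^2}\int_0^1(h')^2.
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:cascade}]
Fix $\sigma>\sigma_2>\sigma_1>1/\pi^2$, and define $\eta\in(0,1/2)$ by $1-2\eta=1/(\pi^2\sigma_1)$. Let $\delta$ be a bounded periodic gain with $\langle\delta^{\sigma n}\rangle=1$. We show that $\Lambda(\delta)\le0$ for all large $n$. Unless stated otherwise, constants and the meaning of ``large $n$'' depend only on $\sigma,\sigma_1,\sigma_2$.

{\sc Step 1: rescaling and truncation.} Choose $\beta_0>0$ with $(\e^{-\sigma_2\beta_0}-1)/\sigma_2\le-1/\sigma$. For large $n$ and $\beta\ge-\beta_0$, put
\[ \Psi_n(\beta):=\frac{(1+\beta/n)^{\sigma_2n}-1}{\sigma_2},\qquad\psi_n(\beta):=\Psi_n(\beta)-\beta,\qquad\chi_i(\beta):=\frac{\e^{\sigma_i\beta}-1}{\sigma_i}-\beta\quad(i=1,2). \]
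Taylor's formula gives $c_0>0$ such that, for large $n$,
\begin{equation}\label{eq:cubic}
\psi_n\ge0,\qquad\psi_n(\beta)\ge c_0\beta^3\quad\text{for }\beta\ge0.
\end{equation}
Also $\psi_n''\to\chi_2''$ locally uniformly, so $\psi_n(\beta)/\beta^2\to\chi_2(\beta)/\beta^2$ locally uniformly, both quotients being extended continuously to $\beta=0$.

Let $\beta(t):=\max\{n(\delta(nt)-1),-\beta_0\}$. Then $\Psi_n(\beta(t))\le nL_{\sigma n}(\delta(nt))$. This follows from the choice of $\beta_0$ where the truncation is active, and from the monotonicity of $L_s$ in $s$ elsewhere. Hence $\langle\Psi_n(\beta)\rangle\le0$. Truncation only increases the gain, so it suffices to show that every nonzero solution $x\ge0$ of
\begin{equation}\label{eq:rescaled}
\dot x=n(P-I)x+\beta(t)x_ne_1
\end{equation}
is bounded, where $e_1$ is the first coordinate vector. With indices modulo $n$, set
\[ \|x\|^2:=\frac1n\sum_ix_i^2,\qquad\phi:=\frac x{\|x\|},\qquad\sE:=\frac n2\sum_i(\phi_i-\phi_{i-1})^2. \]
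Differentiation gives
\begin{equation}\label{eq:energy}
n\frac{\rm d}{{\rm d}t}\log\|x\|=-\sE+\beta\phi_1\phi_n=\Psi_n(\beta)+\beta(\phi_1\phi_n-1)-\sE-\psi_n(\beta).
\end{equation}
We claim that, for large $n$ and every interval $W=[t_0,t_0+1]$,
\begin{equation}\label{eq:window}
\int_W\beta(\phi_1\phi_n-1)\le(1-\eta)\sE(t_0)+\eta\int_W\sE+\int_W\psi_n(\beta).
\end{equation}
Granted this, integrate over $t_0\in[0,T]$. For fixed $n$ and $\delta$ all the integrands are bounded, so $\int_0^T\big(\beta(\phi_1\phi_n-1)-\sE-\psi_n(\beta)\big)$ is bounded above, uniformly in $T$. By \eqref{eq:energy} and $\langle\Psi_n(\beta)\rangle\le0$, the solution $x$ is bounded.

To prove \eqref{eq:window} we may assume $t_0=0$ and $\|x(0)\|=1$. Define $b,\varrho\ge0$ by
\[ b^2:=\int_0^1\beta^2,\qquad\varrho^2:=b^2+\sE(0). \]

{\sc Step 2: large $\varrho$.} Both $1$ and $\phi_1\phi_n$ lie between $\min_i\phi_i^2$ and $\max_i\phi_i^2$. By the Cauchy--Schwarz inequality,
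\[ |\phi_1\phi_n-1|\le\sum_i|\phi_i^2-\phi_{i-1}^2|\le\sqrt{8\sE}. \]
So the left-hand side of \eqref{eq:window} is at most $\eta\int_W\sE+2b^2/\eta$. By \eqref{eq:cubic} there is a constant $\Gamma_0$ with $\psi_n(\beta)\ge3\beta^2/\eta-\Gamma_0$ for all $\beta\ge-\beta_0$. Hence \eqref{eq:window} holds if $b^2/\eta+(1-\eta)\sE(0)\ge\Gamma_0$, and in particular if $\varrho^2\ge2\Gamma_0$. From now on, $\varrho^2<2\Gamma_0$.

{\sc Step 3: approximation by a rotating profile.} Let $h$ be the $1$-periodic piecewise linear interpolant with $h(i/n)=x_i(0)$. Then $\int_0^1(h')^2=2\sE(0)$, so
\begin{equation}\label{eq:holder}
|h(\theta)-h(\theta')|\le\varrho\sqrt{2|\theta-\theta'|}.
\end{equation}
As $h$ takes the value one somewhere, it is bounded by a constant. The function $x^0(t):=\e^{n(P-I)t}x(0)$ satisfies $x_i^0(t)=\mathbb E\,h((i-\Pi_t)/n)$, where $\Pi_t$ is a Poisson variable with mean $nt$. Since $\Pi_t/n$ has mean $t$ and variance $t/n$, \eqref{eq:holder} gives
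\[ |x_i^0(t)-h(i/n-t)|\le\sqrt2\,\varrho\,n^{-1/4},\qquad0\le t\le1. \]
Diagonalising $P$ bounds each entry of $\e^{n(P-I)t}$ by
\[ \frac1n\sum_{\ell=0}^{n-1}\e^{-nt(1-\cos(2\pi\ell/n))}=O\big((1+nt)^{-1/2}\big),\qquad0\le t\le1. \]
The norm of this function in $L^2(0,1)$ is $O(n^{-1/4})$. Variation of parameters in \eqref{eq:rescaled} therefore gives $\max|x_i-x_i^0|=O(bn^{-1/4})\max|x_i|$, the maxima being over all $i$ and $t\in[0,1]$. For large $n$ it follows that $\max|x_i|=O(1)$, and then that
\[ x_i(t)=h(i/n-t)+O(\varrho n^{-1/4}) \]
uniformly in $i$ and $t\in[0,1]$.

Let $m:=\int_0^1h^2$. By \eqref{eq:holder}, $n^{-1}\sum_ih(i/n-t)^2=m+O(\varrho n^{-1/2})$ for all $t$. Taking $t=0$ gives $m=1+O(\varrho n^{-1/2})$. Hence $\|x(t)\|^2=m+O(\varrho n^{-1/4})$ and
\begin{equation}\label{eq:profile}
\phi_1(t)\phi_n(t)=U(t)+O(\varrho n^{-1/4}),\qquad U(t):=h(-t)^2/m.
\end{equation}
Here $\int_0^1U=1$, and $|U-1|\le\Gamma_1$ for a constant $\Gamma_1$.

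{\sc Step 4: the entropy estimate.} Young's inequality states that $\sigma_1\beta U\le U\log U-U+\e^{\sigma_1\beta}$. Combining it with $|U-1|\le\Gamma_1$ and $U\log U-U+1\ge0$ gives
\[ \beta(U-1)\le\sigma_1^{-1}(U\log U-U+1)+\min\{\chi_1(\beta),\Gamma_1|\beta|\}. \]
By \eqref{eq:lsi}, the first term on the right has integral at most $\sE(0)/(\pi^2\sigma_1m)=(1-2\eta)\sE(0)/m$. For the second term, there is $\eps_0\in(0,1]$ such that, for large $n$,
\[ \min\{\chi_1(\beta),\Gamma_1|\beta|\}+\eps_0\beta^2\le\psi_n(\beta)\qquad\forall\:\beta\ge-\beta_0. \]
Indeed, \eqref{eq:cubic} gives this for $\beta$ above a constant $\beta_1$. On $[-\beta_0,\beta_1]$ it follows from the uniform convergence in Step 1, because $(\chi_2(\beta)-\chi_1(\beta))/\beta^2$ is continuous and strictly positive.

The error term in \eqref{eq:profile} contributes $O(b\varrho n^{-1/4})=O(\varrho^2n^{-1/4})$. Altogether,
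\[ \int_0^1\beta(\phi_1\phi_n-1)\le\frac{1-2\eta}m\,\sE(0)+\int_0^1\psi_n(\beta)-\eps_0b^2+O(n^{-1/4})\big(b^2+\sE(0)\big). \]
Since $m=1+O(n^{-1/2})$, this implies \eqref{eq:window} for large $n$. Thus $\sigma n$ is admissible for large $n$. As $\sigma>1/\pi^2$ was arbitrary, $\limsup_ns_*(n)/n\le1/\pi^2$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Ba} N. Baca\"er, Approximation of the basic reproduction number $R_0$ for vector-borne diseases with a periodic vector population, \emph{Bull. Math. Biol.} 69 (2007).
\bibitem{BGGG} G. Bakewell-Smith, F. Girotti, M. Gu\c t\u a and J. P. Garrahan, Inverse thermodynamic uncertainty relations: general upper bounds on the fluctuations of trajectory observables, arXiv:2210.04983.
\bibitem{BLSS} M. Bena\"im, C. Lobry, T. Sari and \'E. Strickler, A note on the top Lyapunov exponent of linear cooperative systems, arXiv:2302.05874.
\bibitem{Br} C. Briat, Hybrid $L_\infty\times\ell_\infty$-performance analysis and control of linear time-varying impulsive and switched positive systems, arXiv:2005.01771.
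\bibitem{CGL} J. Clairambault, S. Gaubert and T. Lepoutre, Circadian rhythm and cell population growth, arXiv:1006.3459.
\bibitem{CGP} J. Clairambault, S. Gaubert and B. Perthame, An inequality for the Perron and Floquet eigenvalues of monotone differential systems and age structured equations, arXiv:0704.3820.
\bibitem{DGT} R. Drummond, C. Guiver and M. C. Turner, Aizerman conjectures for a class of multivariate positive systems, \emph{IEEE Trans. Automat. Control} 68 (2023).
\bibitem{GGL} M. E. Gilmore, C. Guiver and H. Logemann, Incremental input-to-state stability for Lur'e systems and asymptotic behaviour in the presence of Stepanov almost periodic forcing, \emph{J. Differential Equations} 300 (2021), 692--733.
\bibitem{G25} C. Guiver, Passivity theorems for input-to-state stability of forced Lur'e inclusions and equations, and consequent entrainment-type properties, \emph{ESAIM Control Optim. Calc. Var.} 31 (2025), 22.
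\bibitem{HC} W. M. Haddad and V. Chellaboina, Stability and dissipativity theory for nonnegative dynamical systems: a unified analysis framework for biological and physiological systems, \emph{Nonlinear Anal. Real World Appl.} 6 (2005).
\bibitem{JDB} S. Jafarpour, A. Davydov and F. Bullo, Non-Euclidean contraction theory for monotone and positive systems, arXiv:2104.01321.
\bibitem{K} J. F. C. Kingman, A convexity property of positive matrices, \emph{Quart. J. Math.} 12 (1961).
\bibitem{Le} P. Lezaud, Chernoff-type bound for finite Markov chains, \emph{Ann. Appl. Probab.} 8 (1998).
\bibitem{MM} J. Ma and Z. Ma, Epidemic threshold conditions for seasonally forced SEIR models, \emph{Math. Biosci. Eng.} 3 (2006).
\bibitem{Mi} J. Mierczy\'nski, Estimates for principal Lyapunov exponents: a survey, arXiv:1406.0992.
\bibitem{PG} V. Piengeon and C. Guiver, A linear dissipativity approach to incremental input-to-state stability for a class of positive Lur'e systems, arXiv:2402.03955.
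\bibitem{R} A. Rantzer, Scalable control of positive systems, \emph{Eur. J. Control} 24 (2015).
\bibitem{SDB} R. Shima, A. Davydov and F. Bullo, Contractivity analysis and control design for Lur'e systems: Lipschitz, incrementally sector bounded, and monotone nonlinearities, arXiv:2503.20177.
\bibitem{W} F. B. Weissler, Logarithmic Sobolev inequalities and hypercontractive estimates on the circle, \emph{J. Funct. Anal.} 37 (1980).
\bibitem{Z} B. Zhou, Stability analysis of nonlinear time-varying systems by Lyapunov functions with indefinite derivatives, arXiv:1512.02302.
\end{thebibliography}

\end{document}
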